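# Koopman-Based Model Predictive Control with Intermittent Measurements: The Minimax Violation Probability for Generic Stable Models at High Confidence and Small Sensor Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** When measurements are lost in bursts of unbounded length, a bound on the prediction error does not by itself keep the true state within its constraints. This paper studies the true-state violation probability in the setting of Liu et al.: a Schur-stable linear Koopman predictor, residuals and sensor noise bounded in Euclidean norm, bounded inputs, a box of safe states, and Markov dropouts. Let $l_{\max}$ be the longest open-loop interval whose error envelope fits in the box. If the noise radius is at most one third of the residual radius, every deterministic causal controller has worst-case violation probability at least $\bar\pi p_{11}^{\,l_{\max}-1}$. Here $\bar\pi$ is the supremum of the marginal dropout probabilities and $p_{11}$ is the probability that a dropout continues. A convex predictive controller without slack variables attains this value exactly for almost every stable predictor, even with a single, arbitrarily weak input. This requires a box centered at the reference, an initial measurement in the disturbance-reachable set, sufficiently large $l_{\max}$, and sufficiently small sensor noise. For every stable predictor and noise level, terminal compatibility and initial feasibility give recursive feasibility and exponential input-to-state stability along every dropout sequence. In a scalar example, the soft-constrained scheme of Liu et al. violates the constraint with probability one, while the proposed scheme attains the optimum $10^{-6}$.

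## 1 Introduction

Model predictive control (MPC) enforces constraints by predicting from the latest measurement. Occlusions and packet losses can make that measurement arbitrarily old. The controller must then keep the state safe during an outage. It must also be able to restore safety, with bounded inputs, from wherever the state is found afterwards.

Koopman predictors make the online problem convex by representing a nonlinear plant as a lifted linear system with a residual. Under uninterrupted feedback, robust guarantees are available for linear [2] and bilinear [3, 4] lifted models. Robust MPC has also been developed for deterministically restricted losses [5, 6], and safety synthesis for missing measurements described by an automaton [7].

For random losses, Mishra et al. [8] obtain mean-square boundedness under hard input bounds, and Yan et al. [9] enforce a discounted expectation constraint. Hahn and Stursberg [10] give sufficient conditions for chance constraints under an uncertain age of information. Akbarzadeh et al. [11] certify finite-horizon safety with barrier functions. These works analyze particular controllers and do not determine the smallest achievable violation probability.

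The closest work is that of Liu, Wu, Zhang, Du and Han [1], whose model and idea of truncated tightening are adopted here. Their Theorem 2 states recursive feasibility of a soft-constrained problem, an expected dissipation inequality with a constant drift, and mean-square ultimate boundedness. It also states that the prediction error exceeds a radius $R_{prob}\propto(1-p)^{-1/2}$ with probability at most $1-p$. It does not bound the probability that the true state is unsafe. Section 4 shows that this probability can equal one under its hypotheses.

This paper bounds the true-state violation probability and gives conditions under which the bound is exactly optimal. Its contributions are the following.

- A lower bound on the worst-case violation probability is proved for all deterministic causal controllers, including nonlinear controllers with memory (Theorem 1).
- The three conclusions of [1, Theorem 2] are strengthened for a modified controller. Feasibility needs no slack variables, and dissipation holds pathwise without a constant drift. Under an additional recovery condition, the chance constraint holds for the true state (Theorem 2).
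- The recovery condition is shown to be achievable with no extra margin for generic stable predictors, small sensor noise and large $l_{\max}$. For centered boxes and initial measurements in the disturbance-reachable set, this gives the exact minimax violation probability (Theorem 3). Neither full actuation nor a minimum-phase property is needed.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|z\|_Q^2=z^TQz$. The symbols $\oplus$ and $\ominus$ denote Minkowski sum and Pontryagin difference. Vector inequalities are componentwise. For $b\ge0$, $\mathcal H(b)=\{x:|x^{(j)}|\le b^{(j)}\text{ for all }j\}$.

## 2 Problem Formulation

### 2.1 Koopman-Based System Model

The state $x_k\in\mathbb R^{n_x}$ of a nonlinear plant is lifted to $z_k=[x_k^T,\psi(x_k)^T]^T\in\mathbb R^n$, with the reference at the origin. As in [1, Lemma 2], the lifted state and the encoded measurement $y_k$ satisfy

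$$z_{k+1}=Az_k+Bu_k+d_k,\qquad x_k=Cz_k,\qquad y_k=z_k-v_k, \tag{1}$$

where $C=[I,0]$ and

$$d_k\in\mathcal D=\{d:\|d\|\le r_d\},\qquad v_k\in\mathcal E_0=\{v:\|v\|\le r_v\}. \tag{2}$$

The radius $r_d>0$ covers disturbances and model residuals, and $r_v\ge0$ covers sensor noise.

Throughout, $A$ is Schur stable. The input set $\mathcal U$ is compact and convex and contains the ball of radius $\bar u>0$ about the origin. The safe set is $\mathcal X_{safe}=x_c+\mathcal H(b)$.

### 2.2 Error Envelopes in the Latent Space

Let $\Gamma=\sum_{i\ge0}\|A^i\|$ and $\mathcal D_l=\bigoplus_{i<l}A^i\mathcal D$. The error of an $l$-step prediction from a measurement lies in $\mathcal E_l=A^l\mathcal E_0\oplus\mathcal D_l$. The disturbance-reachable set $\mathcal D_\infty$ [12] is compact, convex and symmetric, and

$$\mathcal D_\infty=A^l\mathcal D_\infty\oplus\mathcal D_l\subseteq\Gamma\mathcal D. \tag{3}$$

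Let $c_j^T$ be the $j$-th row of $C$, and define

$$a_{j,l}=(A^T)^lc_j,\qquad T_{j,l}=r_d\sum_{i\ge l}\|a_{j,i}\|,\qquad h_{j,l}=r_v\|a_{j,l}\|+r_d\sum_{i<l}\|a_{j,i}\|.$$

Thus $T_{j,l}$ and $h_{j,l}$ are the maxima of $|c_j^Tz|$ over $A^l\mathcal D_\infty$ and $\mathcal E_l$, respectively. Submultiplicativity gives

$$r_d\|a_{j,l}\|\le T_{j,l}\le\Gamma r_d\|a_{j,l}\|,\qquad T_{j,l+m}\le\|A^m\|\,T_{j,l}. \tag{4}$$

The tightening margins are $\Delta_l^{(j)}=\max_{i\le l}h_{j,i}$, with finite limit $\Delta_\infty$. If $r_v\le r_d$, then $h_{j,l}$ is nondecreasing in $l$, so

$$\Delta_l^{(j)}=T_{j,0}-T_{j,l}+r_v\|a_{j,l}\|. \tag{5}$$

Following [1, Remark 2], set $l_{\max}=\sup\{l:\Delta_l\le b\}$. It is assumed that $l_{\max}\ge1$.

### 2.3 Intermittent Measurements and Violation Risk

The measurement $y_k$ is received if $\theta_k=0$ and lost if $\theta_k=1$. The mode $\theta_k$ is a Markov chain with transition probabilities $p_{01}>0$ and $0<p_{11}<1$. Initially $\theta_0=0$, the measurement $y_0$ is given, and $z_0=y_0+v_0$.

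For $k\ge1$, let

$$\ell_k=k-\max\{t<k:\theta_t=0\}$$

be the age of the last measurement that can influence $x_k$. For $k>L\ge1$, the event $\{\ell_k>L\}$ equals $\{\theta_{k-L}=\dots=\theta_{k-1}=1\}$. It is empty for $k\le L$. Also, $\Pr(\theta_t=1)=\pi\,(1-(p_{11}-p_{01})^t)$ with $\pi=p_{01}/(1+p_{01}-p_{11})$. Hence

$$\sup_{k\ge1}\Pr(\ell_k>L)=\bar\pi\,p_{11}^{L-1},\qquad \bar\pi=\max\{p_{01},\pi\}. \tag{6}$$

Runs of losses have been used in a similar way to assess estimators [13].

**Definition 1.** A *causal controller* chooses $u_k\in\mathcal U$ as a deterministic function of the modes and the received measurements up to time $k$. An *admissible uncertainty* is a sequence satisfying (2) in which $d_k$ and $v_k$ are functions of $\theta_0,\dots,\theta_k$. The *risk* of a controller is the supremum of $\Pr(x_k\notin\mathcal X_{safe})$ over all $k\ge1$ and all admissible uncertainties. The *minimax risk* $\varepsilon^*$ is the infimum of the risk over all causal controllers.

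**Remark 1.** The uncertainty cannot anticipate dropouts. This restriction strengthens the lower bounds, while the upper bounds below are pathwise and do not need it. Optimality is relative to the description (1)–(2). A controller that knows more, such as the exact nonlinear dynamics or a disturbance distribution, may do better on a particular plant.

## 3 Main Results

### 3.1 A Lower Bound for All Causal Controllers

The first result adapts the two-point argument of worst-case estimation [14]. The extra difficulty is that the uncertainty must commit before it learns whether the next measurement will arrive.

**Theorem 1.** *Let $L=l_{\max}<\infty$, and fix any causal controller and any $y_0$.*

1. *The risk is at least $p_{01}p_{11}^{L-1}$.*
2. *If $r_v\le r_d/3$, then for each $k$ some admissible uncertainty gives $x_k\notin\mathcal X_{safe}$ on the whole event $\{\ell_k>L\}$. In particular, the risk is at least $\bar\pi p_{11}^{L-1}$.*

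*Proof.* Choose $j$ with $h_{j,L+1}>b^{(j)}$. Write $a=a_{j,L+1}$ and take a unit vector $\hat a$ with $a^T\hat a=\|a\|$. Then

$$b':=b^{(j)}-r_d\sum_{i=0}^L\|a_{j,i}\|<r_v\|a\|.$$

Fix $k>L$ and put $s=k-L-1$. On $\{\ell_k>L\}$, no measurement arrives at times $s+1,\dots,k-1$. Let $\tilde u_0,\dots,\tilde u_L$ be the inputs that the controller applies at times $s,\dots,k-1$ in that case. They are determined by its data up to time $s$. On this event,

$$x_k^{(j)}-x_c^{(j)}=g+\sum_{i=0}^La_{j,L-i}^Td_{s+i},\qquad g:=a^Tz_s+\sum_{i=0}^La_{j,L-i}^TB\tilde u_i-x_c^{(j)}.$$

The number $g$ is determined at time $s$. If $|g|>b'$, choose $d_{s+i}$ of norm $r_d$ and aligned with $\operatorname{sgn}(g)a_{j,L-i}$, where $\operatorname{sgn}(0)=1$. This forces a violation.

It remains to force $|g|>b'$. Consider two scenarios that give the controller the same data, and whose states $z_s$ differ by $t\hat a$ with $|t|\ge2r_v$. Their values of $g$ differ by at least $2r_v\|a\|>2b'$. Hence at most one of them has $|g|\le b'$.

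If $s=0$, apply this observation to $v_0=\pm r_v\hat a$. No restriction on $r_v$ is used, and the event $\{\ell_{L+1}>L\}$ has probability $p_{01}p_{11}^{L-1}$. This proves part 1 and the case $s=0$ of part 2.

If $s\ge1$, set $d_t=0$ for $t<s-1$ and $v_t=0$ for $t<s$, and fix $\theta_0,\dots,\theta_{s-1}$. Consider the four candidates

$$d_{s-1}=m\,r_v\hat a,\qquad v_s=(m-2\operatorname{sgn}m)\,r_v\hat a,\qquad m\in\{-3,-1,1,3\}.$$

They satisfy (2) because $3r_v\le r_d$.

If $\theta_s=1$, all four give the same data, so at most one has $|g|\le b'$. If $\theta_s=0$, candidates of equal sign give the same $y_s$, so at most two have $|g|\le b'$. Some candidate therefore has $|g|>b'$ for both values of $\theta_s$. It can be selected from $\theta_0,\dots,\theta_{s-1}$ alone, so the uncertainty is admissible. Equation (6) completes the proof. ∎

### 3.2 Truncated Hard Constraints and Recursive Feasibility

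Fix a truncation level $L\in\{1,2,\dots,\infty\}$, a horizon $N$, and weights $Q,R\succ0$. Let $K_f$ and $P_f$ be the LQR gain and the Riccati solution. Given closed convex sets $\mathcal Z_1\supseteq\mathcal Z_2\supseteq\cdots$ and a terminal set $\mathcal Z_f$, define

$$\begin{aligned}
V(y)=\min_{\mu}\ &\sum_{i=0}^{N-1}\big(\|\xi_i\|_Q^2+\|\mu_i\|_R^2\big)+\|\xi_N\|_{P_f}^2\\
\text{s.t. }\ &\xi_0=y,\quad \xi_{i+1}=A\xi_i+B\mu_i,\quad \mu_i\in\mathcal U\quad(0\le i<N),\\
&\xi_i\in\mathcal Z_i\quad(1\le i<N),\qquad \xi_N\in\mathcal Z_f.
\end{aligned} \tag{7}$$

Let $\mathcal F$ be the convex set of $y$ for which (7) is feasible. The design also includes a *reset set* $\mathcal S$. The following conditions are used.

- **(C1) State compatibility:** $C\mathcal Z_l\oplus\mathcal H(\Delta_{\min(l,L)})\subseteq\mathcal X_{safe}$ for all $l\ge1$.
- **(C2) Terminal compatibility:** $\mathcal Z_f$ is compact and convex, contains $0$, and lies in every $\mathcal Z_l$. Moreover, $(A+BK_f)\mathcal Z_f\subseteq\mathcal Z_f$ and $K_f\mathcal Z_f\subseteq\mathcal U$.
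- **(C3) Reset compatibility:** $\mathcal S$ is compact and $0\in\mathcal S\subseteq\operatorname{int}\mathcal F$.
- **(C4) Recovery:** $\mathcal Z_l\oplus\mathcal E_l\oplus\mathcal E_0\subseteq\mathcal S$ for all $l\ge1$.

When the $\mathcal Z_l$ impose only the tightened box constraints, (C1)–(C2) are the compatibility conditions of [1] with $\Delta_L$ in place of $R_{prob}$. Condition (C3) can always be met if $\mathcal Z_f$ is a neighborhood of the origin, as it is in [1]. Condition (C4) is an invariance requirement in the spirit of [7], imposed for outages of every length.

The controller solves (7) with $y=y_k$ at $k=0$, and whenever $\theta_k=0$ and $y_k\in\mathcal S$. These times are called *resets*. The optimal plan is extended by $\mu_i=K_f\xi_i$ for $i\ge N$ and is applied until the next reset. Conditional resets appear in [15], and the use of a stored plan during losses appears in [16].

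Let $\tau_k\le k$ be the latest reset and $l_k=k-\tau_k$. The input is $u_k=\mu_{l_k}$, the nominal state is $\bar z_k=\xi_{l_k}$, and the reset jump is $\delta_k=\bar z_{k+1}-A\bar z_k-Bu_k$.

**Theorem 2.** *Suppose that (C1)–(C3) hold and $y_0\in\mathcal F$. There are constants $\vartheta\in(0,1)$ and $\Lambda,c>0$, independent of $y_0$, such that the following hold for every mode sequence and all sequences satisfying (2).*

1. ***Recursive feasibility:*** *Problem (7) is feasible at every reset, and $u_k\in\mathcal U$ for all $k$.*
2. ***Pathwise dissipation:*** *The quantity $\Phi_k=\vartheta^{l_k}\sqrt{V(y_{\tau_k})}$ satisfies $\Phi_{k+1}\le\vartheta\Phi_k+\Lambda\|\delta_k\|$. Moreover,*
$$\|z_k\|\le c\,\vartheta^k\|y_0\|+c\,\omega_k,\qquad \omega_k=\max_{t\le k}\max\{\|d_t\|,\|v_t\|\}. \tag{8}$$
3. ***True-state safety:*** *If $L=\infty$, then $x_k\in\mathcal X_{safe}$ for all $k\ge1$. If $L<\infty$ and (C4) holds, then every received measurement causes a reset, and*
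$$x_k\in\mathcal X_{safe}\oplus\mathcal H\big(\Delta_{\max(L,\ell_k)}-\Delta_L\big),\qquad k\ge1. \tag{9}$$
*In that case $\Pr(x_k\notin\mathcal X_{safe})\le\Pr(\ell_k>L)\le\bar\pi p_{11}^{L-1}$.*

*Proof.* **1) Recursive feasibility.** Resets occur only at points of $\mathcal F$. By (C2), each extended plan has $\mu_i\in\mathcal U$ for all $i\ge0$ and $\xi_i\in\mathcal Z_i$ for all $i\ge1$. Since the sets are nested, the tail starting at any index $l$ is also feasible for (7) with $y=\xi_l$.

**2) Pathwise dissipation.** The function $\varphi=\sqrt V$ is convex on $\mathcal F$, because it is the partial minimum of a norm of $(y,\mu)$ over a convex set. Also $\varphi(0)=0$.

A finite convex function has subgradients at interior points of its domain, and they are bounded on compact subsets of the interior [17, Theorems 23.4 and 24.7]. Let $\mathcal S'\subseteq\operatorname{int}\mathcal F$ be the union of $\mathcal S$ and a small closed ball about $0$. The subgradient inequality gives a constant $\Lambda$ with

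$$\varphi(y)\le\varphi(z)+\Lambda\|y-z\|\qquad(y\in\mathcal S',\ z\in\mathcal F). \tag{10}$$

Taking $z=0$ shows that $V(y)\le\Lambda^2\|y\|^2$ near the origin. Since $\mathcal U$ is bounded, $V(y)/(1+\|y\|^2)$ is bounded on $\mathcal F$. Hence $V(y)\le c_V\|y\|^2$ on $\mathcal F$ for some $c_V>\lambda_{\max}(P_f)$.

Put $q=\lambda_{\min}(Q)<c_V$ and define $\vartheta\in(0,1)$ by $\vartheta^{2N}=1-q/c_V$. For an extended optimal plan from $y$, let

$$J_l=\sum_{i\ge l}\big(\|\xi_i\|_Q^2+\|\mu_i\|_R^2\big).$$

Then $J_0=V(y)$, and $J_l=\|\xi_l\|_{P_f}^2$ for $l\ge N$. Thus, for $l=0$ and for $l\ge N$, we have $J_l\le c_V\|\xi_l\|^2$ and so $J_{l+1}\le\vartheta^{2N}J_l$. For the other indices, $J_{l+1}\le J_l$. Together with feasibility of the tails, this gives

$$q\|\xi_l\|^2\le V(\xi_l)\le J_l\le\vartheta^{2l}V(y),\qquad l\ge0. \tag{11}$$

If $k+1$ is not a reset, then $\Phi_{k+1}=\vartheta\Phi_k$. If it is a reset, then (10) and (11), applied to the old plan, give

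$$\Phi_{k+1}=\varphi(y_{k+1})\le\varphi(\xi_{l_k+1})+\Lambda\|\delta_k\|\le\vartheta\Phi_k+\Lambda\|\delta_k\|.$$

For a plan made at time $\tau$, up to and including the time of the next reset,

$$z_{\tau+l}-\xi_l=A^lv_\tau+\sum_{i<l}A^id_{\tau+l-1-i}\in\mathcal E_l. \tag{12}$$

Therefore $\|z_k-\bar z_k\|\le\Gamma\omega_k$ and $\|\delta_k\|\le(\Gamma+1)\omega_{k+1}$. Also $\Phi_0\le\sqrt{c_V}\|y_0\|$, and $\sqrt q\,\|\bar z_k\|\le\Phi_k$ by (11). Iterating the dissipation inequality yields (8).

**3) True-state safety.** Let $k\ge1$ and $l=l_{k-1}+1$. By (12), $z_k\in\mathcal Z_l\oplus\mathcal E_l$. Since $C\mathcal E_l\subseteq\mathcal H(\Delta_l)$, condition (C1) gives

$$x_k\in\mathcal X_{safe}\oplus\mathcal H(\Delta_l-\Delta_{\min(l,L)}).$$

This proves the claim for $L=\infty$. Under (C4), $y_k=z_k-v_k\in\mathcal S$, so every received measurement causes a reset. Hence $l=\ell_k$, which gives (9). The probability bound follows from (6). ∎

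**Remark 2.** Inequality (8) implies mean-square ultimate boundedness, with a bound that vanishes with the realized uncertainty. Under (C4), the proof also gives $z_k\in\mathcal S$ for $k\ge1$, using only the bounds on earlier residuals. By induction, the Koopman residual bound needs to be valid only at $x_0$ and on $C\mathcal S$.

### 3.3 Recovery Sets and the Exact Minimax Risk

For $r_v\le r_d/3$, Theorems 1 and 2 match whenever (C1)–(C4) hold with $L=l_{\max}$. This requirement is demanding. If $b=\Delta_L$, every constrained coordinate of the plan must vanish from step $L$ onward. In addition, all coordinates must be safe one step after an arbitrarily long outage, although there may be only one weak input. The following assumptions make both possible.

**Assumption 1.** $A$ is invertible, $(A,B)$ is controllable, and $c_j^TB\ne0$ for every $j$.

**Assumption 2.** There is $\kappa>0$ with $T_{j,l}\ge\kappa r_d\|A^l\|$ for all $j$ and $l$.

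Assumption 2 says that every constrained coordinate sees the slowest dynamics. It holds if each pair $(c_j^T,A)$ is observable. Indeed, with $O_j$ the observability matrix,

$$T_{j,l}\ge r_d\|O_jA^l\|\ge r_d\,\sigma_{\min}(O_j)\|A^l\|.$$

Both assumptions therefore hold for all Schur-stable pairs $(A,B)$ outside a proper algebraic set, and in particular for almost all of them.

The next lemma is the key step. It moves any point of $\mathcal D_\infty$ strictly inward in all constrained coordinates at once, and then steers it to zero. The inward motion is a relaxed block Kaczmarz iteration [18], and it relies on $\mathcal D$ being a Euclidean ball.

**Lemma 1.** *Under Assumption 1, there are $\alpha\in(0,1)$ and $c_0>0$, depending only on $A$, $B$ and $\bar u/r_d$, with the following property. For every integer $M\ge1$ and every $y\in\mathcal D_\infty$, there is a trajectory $\xi_{l+1}=A\xi_l+B\mu_l$ with $\xi_0=y$ such that:*

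1. *$\xi_l=0$ and $\mu_l=0$ for $l\ge2n+M$;*
2. *$\|\mu_l\|\le\max\{\bar u/2,\ c_0r_d\Gamma/M\}$ for all $l$;*
3. *for $l\ge1$, $\xi_l=\xi_l'+\xi_l''$, where*
$$\xi_l'\in A^l\mathcal D_\infty,\qquad |c_j^T\xi_l'|\le(1-\alpha)T_{j,l}\ \text{ for all }j,\qquad \|\xi_l''\|\le c_0r_d\|A^l\|/M.$$

*Proof.* **1) Inward motion.** By (3), $y=d+Ay'$ with $d\in\mathcal D$ and $y'\in\mathcal D_\infty$. For $1\le l\le n$, put $G_l=A^{-l}B$. Choose $t>0$ such that $t\|G_l\|^2\le1$ and $t\|G_l\|\le\bar u/(2r_d)$ for these $l$. The symmetric matrices $\Pi_l=I-tG_lG_l^T$ satisfy

$$\|\Pi_lw\|^2\le\|w\|^2-t\|G_l^Tw\|^2. \tag{13}$$

Set $\Psi_0=I$, $\Psi_l=\Pi_l\Psi_{l-1}$ for $1\le l\le n$, and $\Psi_l=\Psi_n$ for $l>n$. Apply the inputs

$$\mu^\circ_{l-1}=-tG_l^T\Psi_{l-1}d\quad(1\le l\le n),\qquad \mu_l^\circ=0\quad(l\ge n).$$

By induction, the resulting trajectory is $\xi_l^\circ=A^l(\Psi_ld+Ay')$. Since $\|\Psi_l\|\le1$, we have $\xi_l^\circ\in A^l\mathcal D_\infty$ and $\|\mu_l^\circ\|\le\bar u/2$.

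If $\|\Psi_nw\|=\|w\|$, then (13) gives successively $G_l^Tw=0$ and $\Pi_lw=w$ for $l=1,\dots,n$. The matrix $[G_1,\dots,G_n]=A^{-n}[A^{n-1}B,\dots,B]$ has rank $n$, so $w=0$. Hence $\|\Psi_n\|<1$.

For $1\le l\le n$, we have $G_l^Ta_{j,l}=B^Tc_j\ne0$. By (13),

$$\|\Psi_l^Ta_{j,l}\|\le\|\Pi_la_{j,l}\|<\|a_{j,l}\|.$$

These finitely many strict inequalities, together with $\|\Psi_n\|<1$, give $\alpha_0\in(0,1)$ such that $\|\Psi_l^Ta_{j,l}\|\le(1-\alpha_0)\|a_{j,l}\|$ for all $j$ and all $l\ge1$. With $\alpha=\alpha_0/\Gamma$, (4) yields

$$|c_j^T\xi_l^\circ|\le(1-\alpha_0)r_d\|a_{j,l}\|+T_{j,l+1}=T_{j,l}-\alpha_0r_d\|a_{j,l}\|\le(1-\alpha)T_{j,l}.$$

**2) Staggered cancellation.** By controllability, choose $K$ with $(A+BK)^n=0$. For each $s\in\{n,\dots,n+M-1\}$, consider the trajectory that follows $\xi^\circ$ up to time $s$ and uses the feedback $K$ from time $s$ onward. Let $(\xi,\mu)$ be the average of these $M$ trajectories. Property 1 is immediate.

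At time $l$, the indices $s$ fall into three groups.

- Those with $s>l$ contribute $(\xi_l^\circ,\mu_l^\circ)$.
- Those with $s\le l-n$ contribute zero.
- The remaining indices, at most $n$ of them, contribute the state $(A+BK)^{l-s}A^{-(l-s)}\xi_l^\circ$ and $K$ times that state as input. This uses $\xi_l^\circ=A^{l-s}\xi_s^\circ$ for $l\ge s\ge n$.

Let $\xi_l'$ and $\xi_l''$ be the contributions of the first and third groups to the average. Then $\xi_l'$ is $\xi_l^\circ$ times a number in $[0,1]$, so it has the required properties. Since $\|\xi_l^\circ\|\le\Gamma r_d\|A^l\|$, the bound on $\xi_l''$ holds with

$$c_0=n\Gamma\max\{1,\|K\|\}\max_{0\le i<n}\|(A+BK)^iA^{-i}\|.$$

Finally, $\mu_l=\mu_l^\circ$ for $l<n$. For $l\ge n$, only the third group contributes an input, so $\|\mu_l\|\le c_0r_d\|A^l\|/M$. This proves property 2. ∎

With $\alpha$ from Lemma 1, define

$$\nu=\frac{\alpha}{8\Gamma}<\frac13,\qquad n_0=\min\{m\ge1:\|A^m\|\le\alpha/4\}. \tag{14}$$

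**Lemma 2.** *Suppose that Assumption 1 holds, $r_v\le\nu r_d$, and $1\le L<\infty$. A design satisfying (C1)–(C4) with $\mathcal S\supseteq\mathcal D_\infty$ exists in each of the following cases:*

1. *$\mathcal H(\Delta_{L+n_0})\subseteq\mathcal X_{safe}$;*
2. *Assumption 2 holds, $\mathcal H(\Delta_L)\subseteq\mathcal X_{safe}$, and $L\ge L_0$.*

*In case 2, the threshold $L_0$ and the horizon $N$ depend only on $A$, $B$ and $\bar u/r_d$.*

*Proof.* Put $\gamma=\alpha/4$, $\mathcal S=(1+\gamma)\mathcal D_\infty$, $\mathcal Z_f=\{0\}$, and

$$\mathcal Z_l=\big\{z:Cz\in\mathcal X_{safe}\ominus\mathcal H(\Delta_{\min(l,L)})\big\}\cap\big(A^l\mathcal S\oplus\tfrac\gamma2\mathcal D\big). \tag{15}$$

These sets are closed and convex and contain $0$. They are nested because $A\mathcal S\subseteq\mathcal S$ and the margins are nondecreasing. Hence (C1) and (C2) hold.

For $l\ge1$, we have $(1+\|A^l\|)r_v\le\Gamma r_v\le\gamma r_d/2$. Therefore

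$$\mathcal Z_l\oplus\mathcal E_l\oplus\mathcal E_0\subseteq A^l\mathcal S\oplus\mathcal D_l\oplus\gamma\mathcal D\subseteq A^l\mathcal S\oplus(1+\gamma)\mathcal D_l=\mathcal S,$$

which is (C4).

To prove (C3), let $\sigma=1+\gamma+\gamma/(4\Gamma)$. Then $\sigma\le2$ and $\sigma(1-\alpha)\le1-\alpha/2$. Since $\mathcal S\subseteq\operatorname{int}(\sigma\mathcal D_\infty)$, it suffices to show that $\sigma\mathcal D_\infty\subseteq\mathcal F$. Choose $M$ such that

$$\frac{2c_0\Gamma}{M}\le\min\Big\{\frac{\bar u}{r_d},\frac\gamma8\Big\},\qquad \frac{2c_0r_d\|A^l\|}{M}\le\frac\alpha8\,T_{j,\min(l,L)}\quad\text{for all }j\text{ and }l\ge1. \tag{16}$$

This is possible because $T_{j,\min(l,L)}\ge T_{j,L}>0$, as $A$ is invertible. In case 2, $T_{j,\min(l,L)}\ge T_{j,l}\ge\kappa r_d\|A^l\|$. The second inequality in (16) then holds once $M\ge16c_0/(\alpha\kappa)$, so in this case $M$ is chosen independently of $L$. Set $N=2n+M$ and, in case 2, $L_0=N+n_0$.

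Take a trajectory from Lemma 1 and multiply it by $\sigma$. By (16), its inputs lie in $\mathcal U$. It reaches $\mathcal Z_f$ by time $N$. By (3) and (16),

$$\sigma\xi_l\in A^l\mathcal S\oplus\tfrac{\gamma}{4\Gamma}\mathcal D_\infty\oplus\tfrac\gamma8\mathcal D\subseteq A^l\mathcal S\oplus\tfrac{3\gamma}8\mathcal D. \tag{17}$$

It remains to check the box constraint in (15). Let $m=\min(l,L)$. Lemma 1, (16) and $T_{j,l}\le T_{j,m}$ give

$$\sigma|c_j^T\xi_l|\le\big(1-\tfrac\alpha2+\tfrac\alpha8\big)T_{j,m}.$$

By (4), (5) and $r_v\le\alpha r_d/8$,

$$\Delta_m^{(j)}\le T_{j,0}-\big(1-\tfrac\alpha8\big)T_{j,m}.$$

Adding these inequalities and using (4), (14) and (5) yields

$$\sigma|c_j^T\xi_l|+\Delta_m^{(j)}\le T_{j,0}-\tfrac\alpha4T_{j,m}\le T_{j,0}-T_{j,m+n_0}\le\Delta_{m+n_0}^{(j)}. \tag{18}$$

In case 1, the right side is at most $\Delta_{L+n_0}^{(j)}$, as required. In case 2, it is at most $\Delta_L^{(j)}$ for $l<N$, because $m+n_0\le L_0\le L$. Thus the scaled trajectory is feasible for (7) in both cases. ∎

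**Theorem 3.** *Let $\mathcal X_{safe}=\mathcal H(b)$. The constants $\nu$, $n_0$ and $L_0$ below are those of (14) and Lemma 2. They do not depend on $b$ or on the Markov chain.*

1. ***Exact minimax risk:*** *Suppose that Assumptions 1 and 2 hold, $r_v\le\nu r_d$, $y_0\in\mathcal D_\infty$, and $L_0\le l_{\max}<\infty$. Then*
$$\varepsilon^*=\bar\pi\,p_{11}^{\,l_{\max}-1}. \tag{19}$$
*A single controller of the form (7) attains this value for all such boxes and all transition probabilities. It satisfies (8) and, along every mode sequence,*
$$|x_k^{(j)}|\le\Delta^{(j)}_{\max(L_0,\ell_k)}\qquad\text{for all }j\text{ and }k\ge1. \tag{20}$$
2. ***Constant-factor optimality:*** *Suppose that Assumption 1 holds, $r_v\le\nu r_d$, $y_0\in\mathcal D_\infty$, and $n_0<l_{\max}<\infty$. Then a controller of the form (7) has risk at most $\bar\pi p_{11}^{\,l_{\max}-n_0-1}\le p_{11}^{-n_0}\varepsilon^*$.*
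3. ***Zero risk:*** *For every Schur-stable $A$, every $B$ and $r_v$, and $y_0=0$, one has $\varepsilon^*=0$ if and only if $\Delta_\infty\le b$.*

*Proof.* In parts 1 and 2, $r_v\le r_d/3$, so Theorem 1 gives $\varepsilon^*\ge\bar\pi p_{11}^{\,l_{\max}-1}$.

**1) Exact minimax risk.** Apply case 2 of Lemma 2 with $L=L_0$ and the auxiliary safe set $\mathcal H(\Delta_{L_0})$. The resulting design depends on neither $b$ nor the chain, and $y_0\in\mathcal S\subseteq\mathcal F$. For this design, (9) is exactly (20). If $\ell_k\le l_{\max}$, the right side of (20) is at most $b^{(j)}$. By (6), the risk is at most $\bar\pi p_{11}^{\,l_{\max}-1}$.

**2) Constant-factor optimality.** Apply case 1 of Lemma 2 with $L=l_{\max}-n_0$, followed by Theorem 2.

**3) Zero risk.** If $\Delta_\infty\le b$, the input $u\equiv0$ gives $z_k\in\mathcal E_k$, so $x_k\in\mathcal H(b)$ for all $k$. Otherwise $l_{\max}<\infty$, and part 1 of Theorem 1 gives $\varepsilon^*>0$. ∎

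**Remark 3.** For a confidence level $p$, let $L(p)$ be the least $L\ge1$ with $\bar\pi p_{11}^{L-1}\le1-p$. Suppose that Assumptions 1 and 2 hold, $r_v\le\nu r_d$, $y_0\in\mathcal D_\infty$, and $L(p)\ge L_0$. By Theorem 1 and (20), some causal controller guarantees $\Pr(x_k\in\mathcal H(b))\ge p$ for all $k\ge1$ **if and only if** $b\ge\Delta_{L(p)}$. This optimal margin stays below $\Delta_\infty$ as $p\to1$. In contrast, the radius $R_{prob}$, which the terminal condition of [1] must accommodate, diverges.

**Remark 4.** Assumption 2 cannot be removed from part 1 of Theorem 3. Take $A=\operatorname{diag}(\lambda_1,\lambda_2)$ with $0<\lambda_2<\lambda_1<1$, $B=(1,1)^T$, $C=I$ and $\mathcal U=[-\bar u,\bar u]$. Let $r_v=0$, $y_0=0$, $p_{01}=p_{11}=1/3$ and $b=\Delta_L$. Assumption 1 holds, and (19) would give $3^{-L}$.

Suppose that a controller has risk below $2\cdot3^{-L}$. For $1\le l\le L$, the event $\{\theta_1=0,\ \theta_2=\dots=\theta_l=1\}$ has probability $2\cdot3^{-l}$. On it, $x_{l+1}$ must therefore be safe for all disturbances.

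Choose $d_0$ so that $|z_1^{(1)}|\ge r_d$. Let $(\xi,\mu)$ be the disturbance-free continuation from $\xi_0=z_1$ when no further measurement arrives. Safety requires $|\xi_l^{(j)}|\le\Delta_L^{(j)}-\Delta_l^{(j)}$ for $1\le l\le L$. Hence $\xi_L=0$, and the second coordinate gives $|\mu_l|\le2r_d\lambda_2^{l+1}/(1-\lambda_2)$ for $1\le l<L$. The first coordinate then gives

$$r_d\le\sum_{l<L}\lambda_1^{-l-1}|\mu_l|\le\frac{\bar u}{\lambda_1}+\sum_{l\ge1}\lambda_1^{-l-1}\min\Big\{\bar u,\frac{2r_d\lambda_2^{l+1}}{1-\lambda_2}\Big\}.$$

The right side is independent of $L$ and tends to zero with $\bar u$, by dominated convergence. For small $\bar u$ this is a contradiction, so $\varepsilon^*\ge2\cdot3^{-L}$ for every $L$.

**Remark 5.** The infinite sum in (15) can be avoided, because (17) leaves a margin of $\frac\gamma8\mathcal D$. Choose $m$ with $A^m\mathcal S\subseteq\frac\gamma8\mathcal D$, and replace $A^l\mathcal S$ in (15) by $(1+\gamma)\bigoplus_{i=l}^{m-1}A^i\mathcal D$, where an empty sum is $\{0\}$. The sets remain nested, (C4) is preserved because they shrink, and the same plans remain feasible. For a box $\mathcal U$, problem (7) is then a finite second-order cone program.

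## 4 Numerical Validation

The following example can be checked by hand. Let

$$A=\tfrac12,\quad B=C=1,\quad r_d=1,\quad r_v=0,\quad \mathcal U=[-1,1],\quad \mathcal X_{safe}=[-1.6,1.6],$$

with $p_{01}=p_{11}=10^{-3}$ and $y_0=0$. The weights $Q=1$ and $R=5$ give $P_f=1.25$ and $K_f=-0.1$.

**The soft-constrained scheme of [1].** In [1, Theorem 1], take both Lyapunov matrices and the Young parameter equal to one. The second-moment bound is then $0.002/0.9995$, and it holds at all times because the initial error is zero. For $p=0.95$ this gives $R_{prob}<0.21$. The terminal set $[-1,1]$ satisfies the compatibility conditions of [1].

Let the model residual be $d_k\equiv1$, and suppose that $0\le\bar z_k\le x_k\le2$, as holds at $k=0$. Drop the state, input and terminal constraints from the soft problem. Its solution is then the LQR trajectory from an initial point in $[0,\bar z_k]$, whatever the horizon and penalty weights. The later states of this trajectory lie in $[0,0.8]$ and its inputs lie in $[-0.2,0]$. It satisfies the dropped constraints, so it also solves the full problem.

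Thus $-0.1\bar z_k\le u_k\le0$. In either mode, this preserves $0\le\bar z_{k+1}\le x_{k+1}\le2$ and gives $x_{k+1}\ge0.4x_k+1$. Consequently,

$$x_k\ge\tfrac53(1-0.4^k)>1.6\qquad\text{for all }k\ge4.$$

The true state is unsafe with probability one. This is consistent with [1, Theorem 2], whose probability statement concerns only the prediction error.

**The proposed scheme.** Here $\Delta_l=2(1-2^{-l})$, so $l_{\max}=2$. Take $L=N=2$ and

$$\mathcal Z_1=[-0.6,0.6],\qquad \mathcal Z_l=\mathcal Z_f=[-0.1,0.1]\quad(l\ge2),\qquad \mathcal S=[-2.1,2.1].$$

Then $\mathcal F=[-3.2,3.2]$ and (C1)–(C4) hold. Theorem 2 bounds the risk by $10^{-6}$, and Theorem 1 shows that no causal controller has smaller risk.

## 5 Conclusion

For the stable latent model of [1], a convex controller without slack variables was shown to be recursively feasible and exponentially input-to-state stable under compatibility conditions, along every dropout sequence. A recovery condition adds a chance constraint on the true state. For generic predictors, small sensor noise, centered boxes with large $l_{\max}$, and initial measurements in $\mathcal D_\infty$, the resulting risk $\bar\pi p_{11}^{\,l_{\max}-1}$ is exactly the smallest that any causal controller can guarantee.

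The thresholds $L_0$ and $\nu$ are constructive but may be very conservative. Outside them, the same exact value follows whenever $r_v\le r_d/3$, $y_0\in\mathcal F$, and (C1)–(C4) can be verified with $L=l_{\max}$, as in Section 4. The minimax risk for general short envelopes or large sensor noise is not determined here.
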